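\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}
\title{\Large \sc Query Matrices in Which Any Two Queries Share at Most One Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
{\em
An arbitrary binary $n$-vector is to be recovered from its inner products with, or its Hamming distances to, $m$ binary queries fixed in advance. For unrestricted queries the least ratio $m/n$ is known to be $(2+o(1))/\log_2 n$. What is it if no two queries may have more than a single $1$ in common, like the blocks of a Steiner system? We show that it is $(4+o(1))/\log_2 n$. Our matrices are obtained by cutting the lines of a projective plane of even order into pieces. For fixed $\epsilon>0$ and large $n$, a matrix of ratio at most $(4+\epsilon)/\log_2 n$ can be built and decoded in deterministic polynomial time. More generally, for queries of weight at most $w\le n$ and pairwise inner products at most $\lambda\ge1$, the least ratio is $(2+o(1))/\log_2\mu$ as $\mu=\min\{w,\sqrt{\lambda n}\}$ tends to infinity.
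}

\section{Introduction}
\label{sec-intro}
Suppose that an oracle holds a vector $x\in\{0,1\}^n$. Presented with a query $y\in\{0,1\}^n$, the overlap oracle answers with the integer $x\cdot y$, and the Hamming oracle with the distance $d(x,y)$. We want $m$ queries, all chosen before any answer is seen, that determine every $x$, and we want the query ratio $m/n$ to be small. Logarithms are to the base $2$.

Vaishampayan~\cite{V} obtains query ratios tending to zero from Steiner systems and constant weight codes. He starts with a binary matrix $C$ whose rows have weight $2^s$ and pairwise inner products at most one, and uses the binary matrix $E=CC^{tr}-2^sI$ as a block of the query matrix. The defining property of $C$ is lost in this step. Already at the first level of his construction, two queries can share about $\sqrt n$ positions. We ask what can be achieved if the query matrix {\it itself} must have this property, so that no two bits of $x$ are ever queried together twice. Equivalently, the Tanner graph of the matrix must have no $4$-cycle.

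The answer is that the restriction asymptotically doubles the number of queries. The least ratio is
\begin{equation}
\frac{4+o(1)}{\log n}.
\label{eqn:headline}
\end{equation}
Theorem~\ref{thm:main} also gives the asymptotic optimum for any bound $\lambda\ge1$ on the inner products, together with any bound $w\to\infty$ on the weights. In particular, among queries of weight at most $w\le\sqrt n$, forbidding $4$-cycles costs nothing to first order as $w\to\infty$.

The unrestricted problem is the classical coin weighing problem. Erd\H{o}s and R\'enyi~\cite{ER} proved the lower bound $(2-o(1))/\log n$, and Lindstr\"om~\cite{Lin} and Cantor and Mills~\cite{CM} attained it. By Theorem~\ref{thm:lower} below, any matrices that attain it have two rows sharing $n^{1-o(1)}$ positions. The union bound for random matrices~\cite{ER},~\cite{LY} misses the optimal constant by a factor $\log 3$ even without a restriction. Bounded inner products and the absence of $4$-cycles are familiar conditions in group testing~\cite{KS},~\cite{MT} and compressed sensing~\cite{LV}, where $x$ is sparse. We know of no earlier treatment of them for arbitrary $x$.

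Two ideas are borrowed. One is to read several bits as the binary digits of one integer, as in~\cite{Lin} and~\cite{V}. The other is to produce the powers of two from the identity $E=CC^{tr}-2^sI$, as in~\cite{V}. The new step is to use $E$ as a pattern for cutting the lines of a projective plane. The known elementary divisors of the plane~\cite{CSX} then let us assign different groups of unknowns to different ranges of binary digits.

Sec.~\ref{sec-prelim} fixes the terminology and Sec.~\ref{sec-gen} proves the lower bound. Sec.~\ref{sec-dss} introduces the matrices $E$ that we need and settles the easier case of large $\lambda$. Sec.~\ref{sec-back} collects facts about the plane, which are used in Sec.~\ref{sec-select} to select points and lines. The construction for $\lambda=1$ is in Sec.~\ref{sec-alg}, its decoder in Sec.~\ref{sec-decoding}, and the main theorem in Sec.~\ref{sec-achievable}. Sec.~\ref{sec-conclusions} lists what remains open.

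\section{Preliminaries}
\label{sec-prelim}
The queries are the rows of an $(m,n)$ binary matrix $Q$, so the overlap oracle returns $Qx$. Following~\cite{V}, we call $Q$ {\it uniquely identifying} (UI) if $x\mapsto Qx$ is injective on $\{0,1\}^n$, that is, if $Qz\ne0$ for all nonzero $z\in\{-1,0,1\}^n$.

\begin{definition}
The weight of $Q$ is the largest Hamming weight of a row. The overlap of $Q$ is the largest inner product of two different rows. For either oracle, $\rho(n,w,\lambda)$ is the least ratio $m/n$ of a query matrix with $n$ columns, weight at most $w$ and overlap at most $\lambda$ whose answers determine every $x$. Throughout, $1\le w,\lambda\le n$ and
\[
\mu=\min\{w,\sqrt{\lambda n}\}.
\]
\end{definition}

We have $d(x,y)=\wt(x)+\wt(y)-2\,x\cdot y$, and the all-zero query makes the Hamming oracle reveal $\wt(x)$. This query affects neither weight nor overlap. For upper bounds it is therefore enough to construct UI matrices. Deleting columns and forming block diagonal sums preserve the UI property and the bounds on weight and overlap.

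\begin{example}
The matrix $\left(\begin{smallmatrix}1&1&0&1\\1&0&1&0\\0&1&1&0\end{smallmatrix}\right)$ has overlap one. Its null space is spanned by $(1,1,-1,-2)$, so it is UI.
\end{example}

\section{General Observations}
\label{sec-gen}
Small overlap forces small average weight, and a query of small weight carries little information. The second step is the usual entropy argument for coin weighing~\cite{Pip}.

\begin{theorem}
For either oracle,
\[
\rho(n,w,\lambda)\ \ge\ \frac{2}{\log\mu+4}\left(1-\frac{\log(n+1)}{n}\right).
\]
\label{thm:lower}
\end{theorem}
\begin{IEEEproof}
Let the rows have weights $w_i$ with mean $\bar w$, and let the columns have weights $d_j$. Counting ordered pairs of ones in a column gives $\sum_j d_j(d_j-1)\le\lambda m^2$. By the Cauchy--Schwarz inequality, $m\bar w(m\bar w-n)\le\lambda m^2n$, so $\bar w\le n/m+\sqrt{\lambda n}$. Each answer has at most $n+1$ values, so $n/m\le\log(n+1)\le2\sqrt n$. Since also $\bar w\le w$, we get $\bar w\le3\mu$.

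Let $x$ be uniform. For either oracle, $x$ is determined by $\wt(x)$ and $Qx$. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$~\cite{CT}, and $(Qx)_i$ has variance $w_i/4$. By concavity,
\[
n-\log(n+1)\le\frac m2\log\Big(\frac{\pi e}{2}\big(\bar w+\tfrac13\big)\Big)\le\frac m2\log(16\mu).
\]
\end{IEEEproof}

\section{Relation to Distinct Subset Sums and a Construction for Large Overlap}
\label{sec-dss}
The numbers $1,2,\ldots,2^{t-1}$ have distinct subset sums. We realize them as in~\cite{V}, taking care that the $t$ resulting matrices have disjoint supports. The underlying codes are of Kautz--Singleton type~\cite{KS}.

\begin{construction}
Let $t\ge1$ and $R\ge4^t$. Choose a prime $p$ with $\sqrt R\le p\le2\sqrt R$, and label the indices $\gamma=1,\ldots,R$ by distinct pairs $(\gamma',\gamma'')\in\mathbb F_p^2$. For $0\le i<t$, let $C_i$ be the binary matrix with rows $\gamma$ and columns $(a,b)$, where $2^i\le a<2^{i+1}$ and $b\in\mathbb F_p$, that has a $1$ exactly when $\gamma'a+\gamma''=b$ in $\mathbb F_p$. Put
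\begin{equation}
E_i=C_iC_i^{tr}-2^iI.
\label{eqn:E}
\end{equation}
\label{con:E}
\end{construction}

Each row of $C_i$ has weight $2^i$, so $E_i$ has zero diagonal. The numbers $a=1,\ldots,2^t-1$ are distinct modulo $p$, so two different labels give the same value of $\gamma'a+\gamma''$ for at most one of them. Hence {\it the $E_i$ are binary and have pairwise disjoint supports}. The $C_i$ have at most $2^{t+1}\sqrt R$ columns in all.

When a large overlap is allowed, these matrices can serve as an inner code for a random matrix. This removes the factor $\log3$ from the union bound.

\begin{theorem}
Let $\epsilon>0$. If $n$ is sufficiently large and $\mu\ge\sqrt n\log n$, there is a UI matrix with $n$ columns, weight at most $w$, overlap at most $\lambda$ and ratio at most $(2+\epsilon)/\log\mu$.
\label{thm:random}
\end{theorem}
\begin{IEEEproof}
Fix $t>6/\epsilon$, and then $R\ge4^t$ with $(2R+1)^{2^{t+1}\sqrt R}\le2^R$. Put $\nu=tR$, and let $G$ be the binary matrix of the map
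\[
z=(z_0,\ldots,z_{t-1})\ \mapsto\ \Big(\sum_iE_iz_i,\ C_0^{tr}z_0,\ \ldots,\ C_{t-1}^{tr}z_{t-1}\Big).
\]
Let $g$ be its number of rows. By (\ref{eqn:E}), knowing $Gz$ is equivalent to knowing $\sum_i2^iz_i$ and all the $C_i^{tr}z_i$. Thus $G$ is UI, and $Gz$ takes at most $2^{(t+2)R}$ values for $z\in\{-1,0,1\}^\nu$.

Take $\beta=\lceil n/\nu\rceil$ blocks of $\nu$ columns; surplus columns are deleted at the end. Put $\sigma=\mu/(4n)\le1/4$ and $m=\lceil2(1+3/t)n/\log\mu\rceil$. Independently for each of the $m$ rows of $Q$ and each block, insert a uniformly chosen row of $G$ with probability $\sigma$, and zeros otherwise.

The weight of a row is at most $\nu$ times a binomial variable of mean $\beta\sigma$. The inner product of two rows is at most $\nu$ times a binomial variable of mean $\beta\sigma^2$. Both means are at least $(\log n)^2/(16\nu)$. By Chernoff's bound, with probability $1-o(1)$ none of these $O(n^2)$ variables exceeds twice its mean. As $\nu\beta\le2n$, the weight is then at most $\mu\le w$ and the overlap at most $\mu^2/n\le\lambda$.

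For a nonzero $z\in\{-1,0,1\}^{\nu\beta}$, let $y$ be the list of the images under $G$ of its blocks. The event $Qz=0$ depends on $z$ only through $y$. Let $b\ge1$ be the number of nonzero members of $y$. The entries of $Qz$ are independent. Each is a sum $Z_1+\cdots+Z_b$ of independent integer variables with $\sigma/g\le\Pr(Z_j\ne0)\le\sigma$. Write $M(Z)=\max_a\Pr(Z=a)$, and note that adding an independent variable cannot increase $M$.

Suppose first that $b\le n/\log^3n$, and put $b'=\min\{b,\lfloor1/(2\sigma)\rfloor\}$. The sum of the first $b'$ terms is zero with probability at least $1/2$. Exactly one of these terms is nonzero with probability at least $b'\sigma/(2g)$. Hence
\[
M(Z_1+\cdots+Z_b)\le1-\frac{b'\sigma}{2g}\le\exp\Big(-\frac{\min\{1,\sigma b\}}{8g}\Big).
\]
We have $m\ge n/\log n$ and $m\sigma\ge\sqrt n/4$, so $m\min\{1,\sigma b\}\ge b\log^2n$ for large $n$. There are at most $(\beta2^{(t+2)R})^b\le n^{2b}$ lists for each $b$. Their total contribution to the probability of failure is at most $\sum_{b\ge1}n^{2b}e^{-b\log^2n/(8g)}=o(1)$.

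For $b>n/\log^3n$ we use the Kolmogorov--Rogozin inequality~\cite{Rog}. It states that $M(\sum Z_j)\le c\,(\sum(1-M(Z_j)))^{-1/2}$ for independent integer variables, with an absolute constant $c$. Here it gives $M(\sum Z_j)\le c\sqrt{g/(\sigma b)}\le\mu^{-1/2+o(1)}$. There are at most $2^{(t+2)R\beta}=2^{(1+2/t)n+O(1)}$ lists, and each gives $Qz=0$ with probability at most $2^{-(1+3/t-o(1))n}$. So $Q$ is UI with probability $1-o(1)$.
\end{IEEEproof}

Two queries that meet in a block usually share many positions, so this method does not give overlap one. The rest of the paper deals with that case.

\section{Background for the Algebraic Construction}
\label{sec-back}
Let $q=2^h$ and $N=q^2+q+1$. Let $A$ be the $(N,N)$ incidence matrix of the projective plane $PG(2,q)$, with rows indexed by points and columns by lines. Let $\cO$ be the ring of rational numbers with odd denominator. Congruences are taken in $\cO$. A square matrix over $\cO$ is invertible over $\cO$ exactly when it is invertible modulo $2$. The Smith normal form of $A$ over $\cO$ is
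\[
A=U\Delta V,\qquad \Delta=\mathrm{diag}(2^{\alpha_1},\ldots,2^{\alpha_N}),
\]
with $U$ and $V$ invertible over $\cO$. The exponents were first determined by Lander; see the account in~\cite{CSX}. We use the following case of Theorem~3.3 of that paper.

\begin{theorem}[Chandler, Sin and Xiang~\cite{CSX}]
For $s\in\{0,1\}^h$, let $f(s)$ be the number of indices $i$ modulo $h$ with $s_i=s_{i+1}$. The number $e_j$ of exponents equal to $j$ is $3^h+1$ for $j=0$, and is $\sum_{\wt(s)=j}3^{f(s)}$ for $1\le j\le h$.
\label{thm:csx}
\end{theorem}

\begin{example}
For $q=8$ we get $(e_0,e_1,e_2,e_3)=(28,9,9,27)$, with sum $N=73$.
\end{example}

For an integer $L\ge0$, let $r(L)$ be the number of indices $i$ with $\alpha_i\le L$. Let $U_L$, $\Delta_L$ and $V_L$ consist of the corresponding columns of $U$, diagonal entries of $\Delta$ and rows of $V$. Then
\begin{equation}
A\equiv U_L\Delta_LV_L\pmod{2^{L+1}}.
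\label{eqn:trunc}
\end{equation}
We need to know that $r(L)$ grows steadily and stays far below $N$ until $L$ is close to $h/2$.

\begin{theorem}
There is a function $\varphi$ on $[0,1]$, continuous on $(0,1)$ and strictly increasing on $[0,\frac12]$, with $\varphi(\frac12)=2$, such that
\[
\log r(L)=h\,\varphi(L/h)+O(\log h)
\]
uniformly for $0\le L\le h/2$.
\label{thm:profile}
\end{theorem}
\begin{IEEEproof}
Let $H$ be the binary entropy function and $\psi(s)=H(s)+(1-s)\log3$. This function is concave and takes its maximum $2$ only at $s=1/4$. Define
\[
\varphi(a)=\max_{0\le u\le\min\{a,1-a\}}\Big[a\,\psi\Big(\frac ua\Big)+(1-a)\,\psi\Big(\frac u{1-a}\Big)\Big],
\]
where a term with coefficient zero is omitted. The bracket is jointly concave in $(a,u)$. So $\varphi$ is concave, and hence continuous on $(0,1)$. Also $\varphi(a)\le2$, with equality exactly when $a/4=(1-a)/4$, that is, when $a=1/2$. A concave function increases strictly up to its unique maximum.

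Let $0<j<h$. The number of strings of length $h$ and weight $j$ with $u$ cyclic runs of ones is $\frac hu\binom{j-1}{u-1}\binom{h-j-1}{u-1}$, and each has $f(s)=h-2u$. Hence $e_j$ is within a factor $h^{O(1)}$ of
\[
\max_{1\le u\le\min\{j,h-j\}}\binom ju3^{j-u}\binom{h-j}u3^{h-j-u}.
\]
Now $\log\binom ju=jH(u/j)+O(\log h)$, and moving a real $u\in[0,j]$ by at most one changes $jH(u/j)$ by $O(\log h)$. The same holds with $h-j$ in place of $j$. Therefore $\log e_j=h\varphi(j/h)+O(\log h)$. This is also true for $j=0$, since $\varphi(0)=\log3$. Sum over $j\le L$ and use monotonicity.
\end{IEEEproof}

We also need the theorem on disjoint bases of matroids.

\begin{theorem}[Edmonds and Fulkerson~\cite{EF}]
Matroids with rank functions $\rk_1,\ldots,\rk_J$ on a finite set $\Omega$ have pairwise disjoint bases if and only if $\sum_j(\rk_j(\Omega)-\rk_j(S))\le|\Omega\setminus S|$ for every $S\subseteq\Omega$.
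\label{thm:EF}
\end{theorem}

For matroids given by binary matrices, the matroid partition algorithm finds such bases in polynomial time.

\section{Selecting Points and Lines}
\label{sec-select}
\begin{definition}
For a set $X$ of points, $U_L[X]$ consists of the rows of $U_L$ indexed by $X$, and $\rk_L(X)$ is its rank modulo $2$. For a set $Y$ of lines, $V_L[Y]$ consists of the columns of $V_L$ indexed by $Y$, and $\rk_L(Y)$ is its rank modulo $2$. A set $S$ of either kind is $L$-independent if $\rk_L(S)=|S|$, and is an $L$-basis if in addition $|S|=r(L)$.
\end{definition}

The set of all points and the set of all lines both have rank $r(L)$, because $U$ and $V$ are invertible.

\begin{theorem}
(i) Every set $S$ of points, or of lines, has $\rk_L(S)\ge r(L)|S|/N$.

(ii) If $X$ is an $L$-independent set of points and $Y$ is an $L$-basis of lines, then the $\cO$-span of the columns of the submatrix $A[X,Y]$ contains $2^L\cO^X$.
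\label{thm:rank}
\end{theorem}
\begin{IEEEproof}
(i) The column space of $U_L$ modulo $2$ is the reduction of the module $\{y\in\cO^N:2^Ly\in A\cO^N\}$. Indeed, $y=Uy'$ lies in this module exactly when $y'_i\in2^{\alpha_i-L}\cO$ for all $i$ with $\alpha_i>L$. This standard description (see~\cite{Sin}) does not involve $U$, so $\rk_L$ is invariant under collineations. Collineations are transitive on points. The image of a fixed $L$-basis under a uniformly random collineation is therefore an $L$-basis that meets $S$ in $r(L)|S|/N$ points on average. This proves the bound for points. For lines, apply the argument to $A^{tr}$.

(ii) Over $\cO$, the matrix $V_L[Y]$ is invertible and $U_L[X]$ has a right inverse $W$. The matrix $T=V_L[Y]^{-1}(2^L\Delta_L^{-1})W$ has entries in $\cO$. By (\ref{eqn:trunc}), $A[X,Y]\,T=2^L(I+2T')$ for some $T'$ over $\cO$, and $I+2T'$ is invertible over $\cO$.
\end{IEEEproof}

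Our construction has $K$ levels, associated with integers $0\le L_1<\cdots<L_K$. All levels must use the same points, and no line may be used by two levels. Put
\begin{equation}
r_k=r(L_k),\qquad R_k=\Big\lfloor\frac N{Kr_k}\Big\rfloor,\qquad m=\Big\lfloor\frac N{4K^2}\Big\rfloor.
\label{eqn:sizes}
\end{equation}

\begin{theorem}
Suppose that every $R_k\ge1$.

(i) There is a set $P$ of $m$ points which, for each $k$, has a partition into $L_k$-independent classes $X_{k,1},\ldots,X_{k,R_k}$. Empty classes are allowed.

(ii) There are pairwise disjoint sets of lines $Y_{k,\gamma}$, for $1\le k\le K$ and $1\le\gamma\le R_k$, such that $Y_{k,\gamma}$ is an $L_k$-basis.
\label{thm:select}
\end{theorem}
\begin{IEEEproof}
(i) We add points one at a time and maintain all $K$ partitions. Suppose that fewer than $m$ points have been chosen, and select a smallest class in each partition. Since $R_k\ge N/(2Kr_k)$, the selected class of level $k$ has at most $m/R_k\le r_k/(2K)$ points. By Theorem~\ref{thm:rank}(i), at most $N/(2K)$ points have their row of $U_{L_k}$ in the span modulo $2$ of the rows of this class. These $K$ sets and the points already chosen cover at most $N/2+m<N$ points. Any other point can be added to all $K$ selected classes.

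(ii) Apply Theorem~\ref{thm:EF} with $R_k$ copies of the matroid $\rk_{L_k}$ for each $k$. For a set $S$ of lines, Theorem~\ref{thm:rank}(i) gives
\[
\sum_kR_k\big(r_k-\rk_{L_k}(S)\big)\le\frac{N-|S|}N\sum_kR_kr_k\le N-|S|.
\]
\end{IEEEproof}

\section{A Multilevel Construction with Overlap One}
\label{sec-alg}
Let $t$ and $\tau$ be positive integers, and let $L_1\ge\tau$ and $L_{k+1}=L_k+t+\tau$. Each level will occupy $t$ binary digits, and $\tau$ further digits separate it from the next. With the notation of (\ref{eqn:sizes}), put
\begin{equation}
\kappa=\sum_{k=1}^K\Big(\big\lfloor2^{t+1}\sqrt{R_k}\big\rfloor\,r(L_k+t)+R_k\,r(L_k-\tau)\Big),\qquad m'=m-\kappa.
\label{eqn:kappa}
\end{equation}
We call the parameters {\it admissible} if $m'>0$ and $R_k\ge4^t$ for every $k$.

\begin{construction}
For admissible parameters, take $P$, $X_{k,\gamma}$ and $Y_{k,\gamma}$ from Theorem~\ref{thm:select}. The rows of $Q$ are indexed by $P$. Let $a_\ell$ be the column of $A$ for the line $\ell$, restricted to $P$. For $S\subseteq P$, let $I_S$ be the diagonal matrix that keeps the coordinates in $S$ and sets the others to zero. For $v\in P$, let $\gamma_k(v)$ be the index of the level-$k$ class containing $v$. At level $k$, the symbols $C_i$ and $E_i$ refer to Construction~\ref{con:E} with $R=R_k$.

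{\rm Step 1: cut the lines.} For $\ell\in Y_{k,\gamma}$, define the segment $b_\ell$ and the pieces $c_{\ell,0},\ldots,c_{\ell,t-1}$ by
\[
b_\ell=I_{X_{k,\gamma}}a_\ell,\qquad c_{\ell,i}(v)=E_i(\gamma_k(v),\gamma)\,a_\ell(v)\quad(v\in P).
\]

{\rm Step 2: choose a projection.} For each column $u$ of $C_i$ at level $k$, put $S_{k,i,u}=\{v\in P:C_i(\gamma_k(v),u)=1\}$. Choose a surjective $\cO$-linear map $\Pi:\cO^P\to\cO^{m'}$ such that, for all $k,i,u,\gamma$,
\begin{equation}
\Pi\,I_{S_{k,i,u}}U_{L_k+t}[P]=0,\qquad \Pi\,I_{X_{k,\gamma}}U_{L_k-\tau}[P]=0.
\label{eqn:Pi}
\end{equation}

{\rm Step 3: choose the columns.} For each $k$, choose a set $Y_k^*$ of $m'$ lines in $Y_k=\bigcup_\gamma Y_{k,\gamma}$ such that the vectors $\Pi b_\ell$, $\ell\in Y_k^*$, have the same $\cO$-span as the vectors $\Pi b_\ell$, $\ell\in Y_k$. Let $B_k$ be the square matrix with columns $\Pi b_\ell$, $\ell\in Y_k^*$. The columns of $Q$ are the pieces $c_{\ell,i}$ with $1\le k\le K$, $\ell\in Y_k^*$ and $0\le i<t$.
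\label{con:main}
\end{construction}

\begin{theorem}
For admissible parameters, Construction~\ref{con:main} can be carried out. The binary matrix $Q$ has size $(m,Ktm')$, weight at most $q+1$ and overlap at most one. Each $B_k$ is nonsingular, and $2^{L_k}B_k^{-1}$ has entries in $\cO$.
\label{thm:valid}
\end{theorem}
\begin{IEEEproof}
Condition (\ref{eqn:Pi}) asks $\Pi$ to annihilate at most $\kappa$ given vectors. Bring the matrix with these columns to Smith form. This yields an $(m,m)$ matrix, invertible over $\cO$, whose last $m-\kappa$ rows annihilate all the vectors. These rows define $\Pi$.

Apply Theorem~\ref{thm:rank}(ii) to each pair $X_{k,\gamma}$, $Y_{k,\gamma}$. It shows that the span of the segments $b_\ell$, $\ell\in Y_k$, contains $2^{L_k}\cO^P$. The span of their images under $\Pi$ therefore contains $2^{L_k}\cO^{m'}$. If the images are linearly dependent, they satisfy a relation with coprime integer coefficients. One coefficient is odd, and the corresponding vector can be dropped without changing the $\cO$-span. Repeating this leaves exactly $m'$ vectors. Thus $Y_k^*$ exists and $B_k\cO^{m'}\supseteq2^{L_k}\cO^{m'}$, which gives the assertion about $B_k$.

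Each line lies in at most one set $Y_{k,\gamma}$. Its pieces are subsets of the line, and they are disjoint because the $E_i$ have disjoint supports. A point lies on $q+1$ lines, so it lies in at most $q+1$ pieces. Two points lie on just one line, so at most one piece contains both.
\end{IEEEproof}

The segments are not columns of $Q$. Their role is that, after projection and modulo a high power of two, the $t$ disjoint pieces of a line become multiples of its segment.

\begin{theorem}
For $\ell\in Y_k$ and $0\le i<t$,
\begin{align}
\Pi c_{\ell,i}&\equiv-2^i\,\Pi b_\ell\pmod{2^{L_k+t}},\label{eqn:piece}\\
\Pi b_\ell&\equiv0\pmod{2^{L_k-\tau}}.\label{eqn:segment}
\end{align}
\label{thm:cong}
\end{theorem}
\begin{IEEEproof}
Let $\ell\in Y_{k,\gamma}$. Multiply the $(\gamma_k(v),\gamma)$ entry of (\ref{eqn:E}) by $a_\ell(v)$. This gives
\[
c_{\ell,i}=-2^ib_\ell+\sum_{u:\,C_i(\gamma,u)=1}I_{S_{k,i,u}}a_\ell.
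\]
By (\ref{eqn:trunc}), $a_\ell$ is congruent modulo $2^{L_k+t}$ to an $\cO$-combination of the columns of $U_{L_k+t}[P]$. The first part of (\ref{eqn:Pi}) now gives (\ref{eqn:piece}). Likewise, $a_\ell$ is congruent modulo $2^{L_k-\tau}$ to an $\cO$-combination of the columns of $U_{L_k-\tau}[P]$, and the second part of (\ref{eqn:Pi}) gives (\ref{eqn:segment}).
\end{IEEEproof}

\section{Decoding Rule}
\label{sec-decoding}
Write $x_{\ell,i}$ for the unknown bit belonging to the column $c_{\ell,i}$. Collect the bits of level $k$ in the vector $\xi_k$ with entries
\[
\xi_k(\ell)=\sum_{i=0}^{t-1}2^ix_{\ell,i}\in\{0,\ldots,2^t-1\},\qquad\ell\in Y_k^*.
\]
Starting from the answer vector $\omega^{(1)}=Qx$, the decoder computes, for $k=1,\ldots,K$,
\begin{align}
\xi_k&=\big(-B_k^{-1}\Pi\omega^{(k)}\big)\bmod2^t,\label{eqn:decode}\\
\omega^{(k+1)}&=\omega^{(k)}-\sum_{\ell\in Y_k^*}\sum_{i=0}^{t-1}x_{\ell,i}\,c_{\ell,i}.\nonumber
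\end{align}
The bits in the second line are read from the binary expansions of the entries of $\xi_k$.

\begin{theorem}
For admissible parameters this rule recovers every $x$. In particular, $Q$ is UI.
\label{thm:decode}
\end{theorem}
\begin{IEEEproof}
Suppose that the levels below $k$ have been decoded correctly, so that $\omega^{(k)}$ is the contribution of levels $k,\ldots,K$ to $Qx$. By (\ref{eqn:piece}),
\[
\Pi\omega^{(k)}\equiv-\sum_{j\ge k}B_j\xi_j\pmod{2^{L_k+t}}.
\]
For $j>k$ we have $L_j-\tau\ge L_k+t$, so these terms vanish by (\ref{eqn:segment}). Hence $\Pi\omega^{(k)}=-B_k\xi_k+2^{L_k+t}y$ with $y\in\cO^{m'}$. Since $2^{L_k}B_k^{-1}$ has entries in $\cO$, the vector $-B_k^{-1}\Pi\omega^{(k)}$ lies in $\cO^{m'}$ and is congruent to $\xi_k$ modulo $2^t$. This is (\ref{eqn:decode}).
\end{IEEEproof}

\section{Achievable Query Ratios}
\label{sec-achievable}
It remains to choose parameters for which $\kappa$ is negligible and $Kt$ is close to $h/2$.

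\begin{theorem}
Let $\epsilon>0$. For all sufficiently large $h$ and $q=2^h$, there is a UI matrix with at most $hq^2$ columns, weight at most $q+1$, overlap at most one and ratio at most $(2+\epsilon)/h$. For fixed $\epsilon$ it can be constructed and decoded deterministically in time polynomial in $q$.
\label{thm:plane}
\end{theorem}
\begin{IEEEproof}
Fix a small rational $\delta\in(0,\frac14)$ and let $J=[\delta,\frac12-\delta]$. On $J$ the function $2-\varphi$ is bounded away from zero. By uniform continuity there is a rational $\theta\in(0,\delta)$ such that
\begin{equation}
\varphi(a+\theta)-\varphi(a)+2\theta\le\tfrac12\big(2-\varphi(a)\big)\qquad(a\in J).
\label{eqn:theta}
\end{equation}
By strict monotonicity and compactness, $\eta=\min_{a\in J}\big(\varphi(a)-\varphi(a-\delta\theta)\big)$ is positive. Put
\[
t=\lfloor\theta h\rfloor,\qquad\tau=\lceil\delta t\rceil,\qquad L_k=\lceil\delta h\rceil+(k-1)(t+\tau),
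\]
and let $K$ be the last index with $L_K\le(\frac12-\delta)h$. As $h\to\infty$, $K$ stays bounded, so $m=\Theta(2^{2h})$. Each $a_k=L_k/h$ lies in $J$. For large $h$ we have $\delta h/2\le L_k-\tau$ and $L_k+t\le h/2$, so Theorem~\ref{thm:profile} applies to every term in (\ref{eqn:kappa}).

That theorem gives $\log R_k=(2-\varphi(a_k)+o(1))h$. By (\ref{eqn:theta}) this is at least $(4\theta-o(1))h$, so $R_k\ge4^t$ for large $h$. Furthermore,
\begin{align*}
\tfrac1h\log\big(2^{t+1}\sqrt{R_k}\,r(L_k+t)\big)
&\le\theta+\tfrac12\big(2-\varphi(a_k)\big)+\varphi(a_k+\theta)+o(1)\le2-\theta+o(1),\\
\tfrac1h\log\big(R_k\,r(L_k-\tau)\big)
&\le2-\varphi(a_k)+\varphi(a_k-\delta\theta)+o(1)\le2-\eta+o(1).
\end{align*}
Thus $\kappa=o(m)$, and the parameters are admissible. By Theorems~\ref{thm:valid} and~\ref{thm:decode}, the matrix $Q$ is UI and has the required weight and overlap.

By the choice of $K$ we have $K(t+\tau)>(\frac12-2\delta)h-1$. The ratio is therefore
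\[
\frac m{Ktm'}\le\Big(\frac{1+\delta}{1-4\delta}+o(1)\Big)\frac2h,
\]
which is at most $(2+\epsilon)/h$ when $\delta$ is small and $h$ is large. Since $Kt\le h/2$ and $m'\le q^2$, there are at most $hq^2$ columns.

The construction and the decoder use Smith forms with their transforming matrices, the greedy choice of $P$, matroid partition, and linear algebra over $\mathbb F_2$ and $\mathbb Q$. All inputs have size polynomial in $q$, and each operation takes polynomial time; for Smith forms see~\cite{KB}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}
For either oracle, uniformly over $1\le w,\lambda\le n$,
\[
\rho(n,w,\lambda)=\frac{2+o(1)}{\log\mu}\qquad\text{as }\mu=\min\{w,\sqrt{\lambda n}\}\to\infty.
\]
If $\mu\le\sqrt n\log n$, and in particular if $\lambda=1$, then for fixed $\epsilon>0$ and large $\mu$ a ratio of at most $(2+\epsilon)/\log\mu$ is attained with deterministic polynomial time construction and decoding.
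\label{thm:main}
\end{theorem}
\begin{IEEEproof}
Since $n\ge\mu$, we have $n\to\infty$. Theorem~\ref{thm:lower} gives the lower bound, and the extra query needed for the Hamming oracle is negligible. If $\mu>\sqrt n\log n$, Theorem~\ref{thm:random} gives the upper bound.

Otherwise, take the largest $q=2^h$ with $q+1\le\min\{\mu,\sqrt n/\log n\}$. Then $h=(1-o(1))\log\mu$. The matrix of Theorem~\ref{thm:plane}, with $\epsilon/2$ in place of $\epsilon$, has weight at most $w$, overlap at most one and $n_0\le hq^2\le n/\log n$ columns. Form the block diagonal sum of $\lceil n/n_0\rceil$ copies and delete the surplus columns. The resulting ratio is at most $(1+n_0/n)(2+\epsilon/2)/h=(2+\epsilon/2+o(1))/\log\mu$.
\end{IEEEproof}

Taking $w=n$ gives $\rho(n,n,\lambda)=(4+o(1))/\log(\lambda n)$. At $\lambda=n$ this is the classical result, and at $\lambda=1$ it is (\ref{eqn:headline}).

The case $\lambda=1$ can also be read as an extremal theorem. Regard the columns of $Q$ as the edges of a hypergraph on the $m$ rows. Overlap at most one means that the hypergraph is linear, that is, two edges share at most one vertex. Inverting (\ref{eqn:headline}), the largest linear hypergraph on $m$ labeled vertices in which different sets of edges always have different degree vectors has $(\frac14+o(1))\,m\log m$ edges.

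\section{Conclusions}
\label{sec-conclusions}
Requiring that any two queries share at most one position raises the leading constant of non-adaptive coin weighing from $2$ to $4$. To first order, the whole loss comes from the bound of about $\sqrt n$ that the requirement places on the average weight of a query.

The result is asymptotic. Our choice of parameters needs very large planes, and we make no claim about practical lengths. The rows have bounded weight but need not have equal weight. For $\mu>\sqrt n\log n$ our matrices are random, and we give no efficient decoder for them.

It is natural to ask next about Tanner graphs of girth $8$ or $12$. Cutting lines into disjoint pieces does not lower the girth, so generalized quadrangles and hexagons are candidates to replace the plane. This would require an analogue of Theorem~\ref{thm:profile} for those geometries, which we have not proved.

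\begin{thebibliography}{99}
\bibitem{V} V.~A. Vaishampayan, ``Query matrices for retrieving binary vectors based on the Hamming distance oracle,'' arXiv:1202.2794, 2012.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' {\it Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~8, 1963.
\bibitem{Lin} B.~Lindstr\"om, ``On a combinatory detection problem I,'' {\it Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~9, pp.~195--207, 1964.
\bibitem{CM} D.~G. Cantor and W.~H. Mills, ``Determination of a subset from certain combinatorial properties,'' {\it Canad. J. Math.}, vol.~18, pp.~42--48, 1966.
\bibitem{LY} V.~F. Lev and R.~Yuster, ``On the size of dissociated bases,'' {\it Electron. J. Combin.}, vol.~18, P117, 2011.
\bibitem{KS} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' {\it IEEE Trans. Inform. Theory}, vol.~10, pp.~363--377, 1964.
\bibitem{MT} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: optimal two-stage algorithms,'' arXiv:0706.3104, 2007.
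\bibitem{LV} M.~Lotfi and M.~Vidyasagar, ``Compressed sensing using binary matrices of nearly optimal dimensions,'' {\it IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{CSX} D.~B. Chandler, P.~Sin and Q.~Xiang, ``The invariant factors of the incidence matrices of points and subspaces in $PG(n,q)$ and $AG(n,q)$,'' {\it Trans. Amer. Math. Soc.}, vol.~358, 2006; arXiv:math/0312506.
\bibitem{Pip} N.~Pippenger, ``An information-theoretic method in combinatorial theory,'' {\it J. Combin. Theory Ser. A}, vol.~23, pp.~99--104, 1977.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, {\it Elements of Information Theory}. Wiley, 1991.
\bibitem{Rog} B.~A. Rogozin, ``An estimate for concentration functions,'' {\it Theory Probab. Appl.}, vol.~6, pp.~94--97, 1961.
\bibitem{EF} J.~Edmonds and D.~R. Fulkerson, ``Transversals and matroid partition,'' {\it J. Res. Nat. Bur. Standards}, vol.~69B, pp.~147--153, 1965.
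\bibitem{Sin} P.~Sin, ``Smith normal forms of incidence matrices,'' arXiv:1401.8210, 2014.
\bibitem{KB} R.~Kannan and A.~Bachem, ``Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix,'' {\it SIAM J. Comput.}, vol.~8, pp.~499--507, 1979.
\end{thebibliography}

\end{document}
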